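# Optimal Exact Solutions and Sublinear Online Updates for Grid MDPs with Sparse Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov Decision Processes (MDPs) on grids are a common model for planning, and often only a few cells carry a reward. For $|R|$ reward sources, $|A|$ actions and $|S|$ states, Bertram, Yang and Wei gave an exact method with running time $O(|R|^2|A|^2|S|)$. A later version takes $O(|R|^3|A|^2)$. Both require positive rewards, and both start over when a reward changes.

This paper solves a two-dimensional grid world exactly in $O(|R|\log|R|)$ time, with rewards of either sign. The value and an optimal action at any state are then available in $O(\log|R|)$ time. We prove that the solution time is optimal among bounds independent of $|S|$. The method extends to walls, to any fixed symmetric set of moves on an integer lattice, and, in $O(|R|\log^{d-1}|R|)$ time, to dimension $d$.

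We also show that starting over is unnecessary. The exact solution of a two-dimensional grid world can be maintained in $O(|S|^{4/5}\log^3|S|)$ worst-case time per change of a reward or wall, however many rewards there are. All algorithms are deterministic, and no bound depends on the discount factor.

## 1 Introduction

In an MDP, an agent moves between states and tries to collect as much discounted reward as possible. The optimal value function records how much can be collected from each state, and it determines an optimal policy.

A table of this function has two drawbacks. It is as large as the state space, even when a short list of rewards describes the whole problem. In addition, one changed reward can alter every entry. Bertram, Yang and Wei [1] computed the table from the distances to the reward sources. Bertram and Wei [2] then removed the table, at the price of a running time cubic in the number of sources.

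This paper addresses both drawbacks. Theorem 1 lowers the cubic bound to $O(|R|\log|R|)$ and admits negative rewards, which [1] left for future work. Theorem 2 gives a matching lower bound. Theorem 3 updates the exact solution in less time than it takes to scan the state space.

We restrict ourselves to deterministic motion on grids and lattices, with rewards that depend on the state. The bound in [1] is phrased for any environment with constant-time distances, although its proof for adjacent rewards and its experiments use the two-dimensional grid. We make no claim about arbitrary directed transition graphs.

## 2 Background

### 2.1 Grid and Lattice Worlds

Fix a dimension $d\ge2$. In a *grid world*, the set $S$ of cells is a product of $d$ integer intervals with at least two cells, and the actions are the unit steps along the axes. In a *lattice world*, $S=\mathbb Z^d$ and the actions form any fixed finite set $A=-A$ of nonzero vectors. King moves, knight moves and hexagonal moves are examples.

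Two cells that differ by an action are joined by an *edge*. Some edges are *walls*, which cannot be crossed in either direction. A cell with no usable edge is an *obstacle*, and we give it the value $-\infty$. We do not assume connectivity.

The reward function $r:S\to\mathbb R$ is nonzero on a finite set $R$. The input lists the grid bounds, these rewards and the set $W$ of walls. We write
$$k=|R|+|W|+2,\qquad n=|S|.$$

### 2.2 Value Function and Cost Model

For a discount factor $0<\gamma<1$, the optimal value function is the unique bounded solution, on the cells that are not obstacles, of
$$V(s)=r(s)+\gamma\max_t V(t). \tag{1}$$
Here $t$ ranges over the cells reachable from $s$ in one step. An action is optimal when it attains the maximum.

As in [1, 2], arithmetic operations, comparisons and powers of $\gamma$ have unit cost. Hidden constants depend only on $d$ and $A$.

## 3 Related Work

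The closest results are `Exact` [1] and `Memoryless` [2]. The latter uses $O(|R||A|)$ memory and evaluates a state in $O(|R|)$ time. A companion paper [3] describes optimal trajectories as climbs toward peaks of the value function.

Madani, Thorup and Zwick [4] solve general deterministic MDPs in $O(|S|^2|A|)$ time, and Karczmarz [5] treats nonuniform discounts. Undiscounted shortest paths with real weights were recently computed in almost-linear time [6]. These methods read the entire transition graph, so even a linear-time general solver would give neither Theorem 1 nor Theorem 3.

We borrow several techniques. Dijkstra's algorithm has been applied to MDPs with goal states [7], and the change of variables in Section 4.1 is a case of potential-based reward shaping [8]. Projection onto median lines comes from Clarkson, Kapoor and Vaidya's work on rectilinear shortest paths [9]; see also Mitchell [10]. We combine it with table lookup on small sets, as in Gabow and Tarjan [11], and with fractional cascading [12]. The exchange argument for lattices is of a kind familiar in integer programming [13].

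Our online algorithm follows the framework of Fakcharoenphol and Rao [14], who run Dijkstra's algorithm on the boundaries of the pieces of a planar graph. That framework gives $\tilde O(n^{4/5})$ update time for ordinary single-source distances [15], and conditional lower bounds for dynamic planar distances appear in [16]. It does not apply directly here. Under discounting, the best route through a piece depends on the value at its exit, and the agent may prefer never to leave. We therefore replace distances by partially defined functions. We compute them with the hub-set technique of Karczmarz and Sankowski [17], a version of which is used for discounted paths in [5].

We know of no earlier exact algorithm for these MDPs that runs in time near-linear in $|R|$ alone, or that has sublinear update and query times.

## 4 Methodology

### 4.1 A Symmetric Form of the Transition Graph

The function $V$ can fall as well as rise along an optimal trajectory. We replace it by a function that never falls.

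**Definition 1.** A *network* is an undirected graph with finite degrees, possibly with loops and parallel edges. Each edge $e$ has a weight $w_e$ and an integer length $\ell_e\ge1$, and the weights are bounded. Put
$$g_e(x)=w_e+\gamma^{\ell_e}(x-w_e).$$
The *value* $U$ of the network is $-\infty$ at isolated vertices. Elsewhere it is the unique bounded solution of
$$U(s)=\max_{e=st}g_e(U(t)). \tag{2}$$
A step from $s$ is *tight* if it attains this maximum. A walk is tight if all its steps are.

The right side of (2) is a monotone contraction. Hence $U$ exists, and it lies below every bounded function satisfying (2) with "$\ge$".

For a walk $\pi=e_1\cdots e_\ell$ from $s$ to $t$, let $g_\pi=g_{e_1}\circ\cdots\circ g_{e_\ell}$. This map is affine and strictly increasing. We have $U(s)\ge g_\pi(U(t))$, with equality exactly when $\pi$ is tight.

Give each usable edge $st$ of the world length $1$ and weight $r(s)+r(t)$. Appendix 1 shows that the value of this network satisfies
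$$V(s)=\frac{r(s)}{1+\gamma}+\frac{\gamma}{1-\gamma^2}\,U(s). \tag{3}$$
So it suffices to compute $U$. An optimal action is found by evaluating the neighbors of a state.

**Lemma 1.** In any network:

(a) $U(s)\ge w_e$ for every edge $e$ at $s$.

(b) If the step from $s$ to $t$ along $e$ is tight and $U(s)>w_e$, then $U(t)>U(s)$.

(c) A subnetwork $B$ has value $U_B\le U$. Suppose $U(s)>U_B(s)$, and a step from $s$ to $t$ along an edge of $B$ is tight for $U$. Then $U(t)>U_B(t)$ and $U(t)>U(s)$.

Both of our algorithms use the following form of Dijkstra's rule.

**Lemma 2.** Let each element $s$ of a finite set have an unknown value $U(s)$ and a known *baseline* $\beta(s)\le U(s)$. Once an element's value is known, it makes *offers* to other elements. Assume that:

- every offer to $s$ is at most $U(s)$;
- if $U(s)>\beta(s)$, then some $t$ with $U(t)>U(s)$ offers exactly $U(s)$.

The *label* of an unsettled element is the maximum of its baseline and its offers from settled elements. Repeatedly settle an element of largest label. Then each element is settled with its true value as its label, and this is the largest value among the unsettled elements.

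Both lemmas are proved in Appendix 1. By Lemma 1, the rule applies to any finite network, with $\beta(s)=\max_{e\ni s}w_e$ and offers $g_e(U(t))$.

### 4.2 Exact Solutions for Sparse Rewards

Penalties and walls force detours, so Manhattan distance no longer describes travel between sources. It still describes suitable pieces of an optimal trajectory.

**Definition 2.** An edge is *special* if it is a wall or has an endpoint in $R$. Otherwise it is *plain*, and its weight is zero. Let $P$ be the set of endpoints of special edges.

In a grid world, let $Q$ consist of $P$ and its neighbors, so $|Q|=O(k)$. Let $[s,t]$ be the smallest box containing $s$ and $t$. A box is *clear* if all edges inside it are plain.

**Lemma 3.** In a grid world, suppose $U(s)>0$ and some plain step from $s$ is tight. Then there is $q\in Q\setminus\{s\}$ such that $[s,q]$ is clear and
$$U(s)=\gamma^{\|s-q\|_1}\,U(q).$$

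**Theorem 1.** A grid or lattice world of dimension $d$ can be preprocessed in $O(k\log^{d-1}k)$ time and memory, so that $V(s)$ and an optimal action at any state $s$ are computed exactly in $O(\log^{d-1}k)$ time.

Appendix 2 proves Lemma 3 and the grid case of Theorem 1. Appendix 3 treats lattices.

```
Algorithm 1  Sparse(rewards, walls)
1  Q ← cells near special edges
2  K ← BuildSkeleton(Q)
3  settle the vertices of K by the rule of Lemma 2
4  return the recursion tree of K, annotated with the values
```

Line 1 finds the cells whose values determine all others. Line 2 builds a small network that preserves distances across clear boxes. Most of its edges are implicit, and Line 3 solves it without listing them. Line 4 prepares the queries.

For the lower bound, a *computation tree* receives the rewards, their coordinates $x$ and the powers $\gamma^x$. It may use real constants, the four arithmetic operations and arbitrary two-way tests.

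**Theorem 2.** Fix $\gamma$ and $|R|$. A computation tree that outputs the value at each reward source, on grids of arbitrary size, makes at least $\log_2((|R|-1)!)=\Omega(|R|\log|R|)$ tests in the worst case. This holds even with positive rewards, no walls and a single row.

The proof is in Appendix 4. On grids, Algorithm 1 fits this model: its powers follow from the given ones by multiplication and division, and its array indices are determined by earlier comparisons. It is therefore optimal for $d=2$.

### 4.3 Exact Solutions for Changing Rewards

A *change* sets the reward of one cell to any real number, or adds or removes one wall. Moving a source takes two changes.

**Theorem 3.** Consider a two-dimensional grid world with $n$ cells and arbitrary rewards and walls, and an integer $2\le b\le n$. After preprocessing in $O(nb^2\log^3n)$ time and memory:

- any batch of $j$ changes is processed in $O((jb^4+n/b)\log^3n)$ worst-case time;
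- the exact value and an optimal action at any state are returned in $O(b^2\log n)$ time.

Taking $b=\lceil n^{1/5}\rceil$ gives $O(n^{4/5}\log^3n)$ time per change and $O(n^{2/5}\log n)$ per query. For batches of a known size $j\le n$, taking $b\approx(n/j)^{1/5}$ gives $O(j^{1/5}n^{4/5}\log^3n)$ per batch.

The proof is in Appendix 5. The grid is cut into blocks of side $b$, and each block keeps a table.

```
Algorithm 2  Update(changes)
1  for each block containing a changed edge
2      solve the block in isolation
3      rebuild its table
4  settle all border cells, using only the tables
```

Line 2 finds what the agent can earn without leaving a block. Line 3 records the best ways to cross the block for every possible exit value, so a table stays valid when rewards change elsewhere. Line 4 spends polylogarithmic time per border cell. A query then solves a single block.

## 5 Comparison of Bounds

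The table compares worst-case bounds on a two-dimensional grid without walls. We report no experiments.

| Method | Rewards | Initial solution | One change | One query |
|---|---|---|---|---|
| `Exact` [1] | positive | $O(k^2n)$ | $O(k^2n)$ | $O(1)$ |
| `Memoryless` [2] | positive | $O(k^3)$ | $O(k^3)$ | $O(k)$ |
| General solver [4] | any | $O(n^2)$ | $O(n^2)$ | $O(1)$ |
| Theorem 1 | any | $O(k\log k)$ | $O(k\log k)$ | $O(\log k)$ |
| Theorem 3 | any | $O(n^{7/5}\log^3n)$ | $O(n^{4/5}\log^3n)$ | $O(n^{2/5}\log n)$ |

Theorem 1 also produces the full table of [1] in $O(n\log k)$ time. Its memory exceeds that of [2] by a factor of $\log k$. Theorem 3 uses superlinear memory, and it has the faster updates once $k$ exceeds roughly $n^{4/5}$.

## 6 Conclusion

As a function of the number of sources alone, solving a two-dimensional grid world exactly takes $\Theta(|R|\log|R|)$ operations, with or without penalties. When the rewards are many, the solution can be maintained in time sublinear in the number of states. We leave open whether updates can always be made sublinear in $|R|$, and whether similar bounds hold for one-way or stochastic motion.

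## Appendix 1: The Symmetric Form

**Proof of (3).** Put $\tilde V=V-r/(1+\gamma)$. Equation (1) becomes
$$\tilde V(s)=\max_t\Big[\frac{\gamma}{1+\gamma}\big(r(s)+r(t)\big)+\gamma\tilde V(t)\Big].$$
Multiplying by $(1-\gamma^2)/\gamma$ shows that $(1-\gamma^2)\tilde V/\gamma$ solves (2). ∎

**Proof of Lemma 1.** For $e=st$ we have $U(s)\ge g_e(U(t))\ge g_e(g_e(U(s)))$. This says $U(s)-w_e\ge\gamma^{2\ell_e}(U(s)-w_e)$, which gives (a).

A tight step satisfies $U(s)-w_e=\gamma^{\ell_e}(U(t)-w_e)$, which gives (b).

For (c), $U$ satisfies the equations of $B$ with "$\ge$", so $U_B\le U$. Along the given step,
$$g_e(U(t))=U(s)>U_B(s)\ge g_e(U_B(t)),$$
so $U(t)>U_B(t)$. Also $U(s)>U_B(s)\ge w_e$ by (a), so (b) applies. ∎

**Proof of Lemma 2.** Assume the settled values are correct, and let $s^*$ be an unsettled element of largest value. Every element of greater value is settled, so the label of $s^*$ is $U(s^*)$. If $s$ is chosen, then $U(s^*)\le\operatorname{label}(s)\le U(s)\le U(s^*)$. ∎

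## Appendix 2: Proof of Theorem 1 for Grid Worlds

### Part 1: Clear boxes

**Proof of Lemma 3.** Take the given step and keep following tight steps. Each plain step multiplies $U$ by $1/\gamma$. Since $U$ is bounded, a special step eventually occurs, and it starts in $P$. So there is a nonempty tight plain walk from $s$ to $Q$. Choose a shortest one, ending at $q$. The value strictly increases along it, so $q\ne s$. If it has one step, we are done.

Otherwise its interior cells lie outside $Q$. Each of its cells is interior or adjacent to an interior cell, so none lies in $P$.

Swap two consecutive steps along different axes. This changes one cell and stays in the grid. Each new edge has an unchanged endpoint outside $P$, so it is plain. The new walk has the same ends and length, so it is tight. By minimality its interior again avoids $Q$. We may therefore repeat such swaps freely.

If an axis were used in both directions, swaps could bring two opposite steps together. The walk would then revisit a cell, although $U$ strictly increases along it. Thus the walk is monotone and has length $\|s-q\|_1$. Swaps produce every monotone walk from $s$ to $q$, and these cover all edges of $[s,q]$. The box is therefore clear. ∎

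### Part 2: The skeleton

The skeleton is a network $K$ whose vertices are cells. It starts with $Q$, the usable special edges, and a loop of weight $0$ and length $1$ at each cell of $Q$ that has a plain edge. We then add *links*. A link of length $\ell$ is an edge of weight zero that stands for a plain walk of $\ell$ steps.

Let $\lambda=\lceil\frac12\log_2k\rceil$. The procedure $\mathrm{Build}(Z,i)$ receives a nonempty set $Z$ of cells that agree in their first $i-1$ coordinates. We begin with $\mathrm{Build}(Q,1)$. (If $Q$ is empty, then $V=0$.)

Let $m$ be a median of the $i$th coordinates in $Z$. For $z\in Z$, let $z'$ be $z$ with that coordinate replaced by $m$. Call $z$ *visible* if $[z,z']$ is clear.

- **If $i<d-1$:** for every visible $z$, add $z'$ as a vertex. If $z\ne z'$, link them with length $\|z-z'\|_1$. Call Build on these projections with index $i+1$.
- **If $i=d-1$:** the projections lie on a line parallel to the last axis. Write $y(z)$ for the last coordinate and $h(z)$ for the distance to the line. The special edges of the line cut it into clear *runs*. For each run, sort the visible cells projecting into it by $y$, and divide them into consecutive groups of size $\lambda$, the last possibly smaller. Between consecutive groups add a *portal* vertex, namely the projection of the last member of the earlier group. A group together with its at most two portals is a *bundle*. Any two distinct cells $u,v$ of a bundle are linked implicitly, with length
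$$h(u)+|y(u)-y(v)|+h(v).$$

In both cases, recurse with the same $i$ on the cells strictly below $m$ and on those strictly above it.

**Lemma 4.** If $p,q\in Q$ and $[p,q]$ is clear, then links join $p$ to $q$ with total length $\|p-q\|_1$. Moreover, $U_K\le U$ on all vertices of $K$, and $U_K=U$ on $Q$.

*Proof.* We prove the first claim for distinct $p,q$ in the set $Z$ of any call, by downward induction on $i$. The two cells stay together until a call in which $m$ lies weakly between their $i$th coordinates. In that call $p',q'\in[p,q]$, so both cells are visible and $[p',q']$ is clear. If $i<d-1$, apply induction to $p',q'$. If $i=d-1$, they lie in one run, and we pass through the portals between their groups. In both cases the lengths add up to $\|p-q\|_1$.

The function $U$ satisfies the equations of $K$ with "$\ge$". For links this holds because they stand for plain walks, and for loops it follows from Lemma 1(a). Hence $U_K\le U$.

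For the reverse inequality, treat the cells $s\in Q$ that are not obstacles in decreasing order of $U$. Take a tight step from $s$ along an edge $e$.

- If $U(s)=w_e$, then $K$ has an edge of this weight at $s$, and Lemma 1(a) gives $U_K(s)\ge U(s)$.
- If $U(s)>w_e$ and $e$ is special, then $e$ belongs to $K$ and leads to a cell of $Q$ of larger value. Induction applies.
- If $U(s)>w_e$ and $e$ is plain, Lemma 3 gives $q\in Q$ of larger value. By the first claim and induction, $U_K(s)\ge\gamma^{\|s-q\|_1}U(q)=U(s)$. ∎

**Size.** The recursion at each index has depth $O(\log k)$, so $O(k\log^{i-1}k)$ cells enter index $i$. Put $N=k\log^{d-2}k$. The bundles have total size $O(N\log k)$. Each portal follows a full group, so there are $O(N)$ portals. Thus $K$ has $O(N)$ vertices and explicit edges.

**Construction time.** Sort the special edges by direction, line and position. When a set enters index $i$, sort it by coordinate $i$. For each of its cells, find by binary search the maximal clear segment through it along axis $i$. Visibility tests then take constant time.

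When a set enters index $d-1$, also sort it by $y$, $y+x$ and $y-x$, where $x$ is coordinate $d-1$. Recursive calls inherit these orders. On each side of the line, $h\pm y$ equals one of $\pm(y+x)$ and $\pm(y-x)$ up to a constant. Merging the two sides and distributing to the groups therefore orders all groups by $h+y$ and by $h-y$ in linear time. Portals are inserted by scanning.

Each line is used by at most one call, because cells at the median are excluded from the recursion on either side. We find the runs by locating the special edges of the line and merging them with $Z$. There are $O(N)$ calls. Finally, we identify duplicate vertices by sorting. The total time is $O(N\log k)$.

### Part 3: Solving the skeleton

We apply Lemma 2 to $K$ using a Fibonacci heap [18]. It supports key increases in $O(1)$ and extraction of the maximum in $O(\log k)$ amortized time. Keys start at the baselines. To *submit* an offer is to raise the recipient's key to it, if it is larger. Offers along explicit edges are always submitted. It remains to handle a bundle in time linear in its size.

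Let $z_1,\dots,z_p$ be its members in order of $y$, with $p\ge2$. We describe the offers from lower to higher indices; the other direction is symmetric. A settled $z_i$ offers to $z_j$, for $j>i$, the amount $\alpha_i\eta_j$, where
$$\alpha_i=\gamma^{h(z_i)-y(z_i)}U_K(z_i),\qquad \eta_j=\gamma^{h(z_j)+y(z_j)}.$$
Here $\alpha_i\ge0$ by Lemma 1(a).

Call a settled index a *record* if its $\alpha$ exceeds that of every earlier settled index. Its *range* extends up to the next record, or to the end of the bundle. We maintain this invariant: each record has submitted its offer to an unsettled member of its range with largest $\eta$, if there is one.

By the invariant, the largest key is at least every offer to an unsettled vertex. No key exceeds its vertex's label. So a vertex of largest key has the largest label, and its key equals that label.

When $z_i$ is settled, find the last record $i'<i$. If there is none, or if $\alpha_i>\alpha_{i'}$, make $i$ a record and delete the following records while their $\alpha$ is at most $\alpha_i$. Only $i'$ and $i$ may need to submit new offers. Each record is deleted at most once.

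The searches take constant time with bit masks. Store the set of records as a mask. Rank the members by $\eta$, using the order already computed. Store the set of ranks of the unsettled members, and the set of ranks of each prefix $z_1,\dots,z_j$. The best unsettled member of a range is then found by a set difference, an intersection and a highest-bit lookup. Masks have at most $\lambda+2$ bits, so all these operations can be read from shared tables of size $O(4^\lambda)=O(k)$, built in $O(k\log k)$ time.

There are $O(N)$ extractions and $O(N\log k)$ other operations. The total time is $O(k\log^{d-1}k)$.

### Part 4: Queries

Values on $Q$ are found by binary search. If $s\notin Q$, all edges at $s$ are plain, so either $U(s)=0$ or Lemma 3 applies.

Send $s$ through the recursion as if it belonged to $Q$, without changing any median. At each call it continues on its own side of the median, unless it lies on the median. If it is visible and $i<d-1$, its projection also continues to index $i+1$.

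Suppose a projection $u$ of $s$ (possibly $s$ itself) is visible in a call of index $d-1$. Form the candidate
$$\gamma^{\|s-u\|_1}\max_z\gamma^{h(u)+|y(u)-y(z)|+h(z)}\,U_K(z), \tag{4}$$
where $z$ ranges over the visible cells projecting into the same run as $u$. Return the maximum of zero and all candidates.

Every candidate comes from a plain walk, and $U_K\le U$, so no candidate exceeds $U(s)$. Conversely, let $q$ be given by Lemma 3. As in Lemma 4, follow $s$ and $q$ together. They reach a call of index $d-1$ as visible cells $u,z\in[s,q]$ that project into one run, and the route through all their projections has length $\|s-q\|_1$. The explicit links give $U_K(z)\ge\gamma^{\|z-q\|_1}U(q)$. So this candidate is at least $\gamma^{\|s-q\|_1}U(q)=U(s)$.

For each run, store its endpoints, the prefix maxima of $\gamma^{h-y}U_K$ and the suffix maxima of $\gamma^{h+y}U_K$. For each position in the $y$-order of $Z$, store the nearest visible cells on both sides and the corresponding positions in the two recursive calls. Given the position of $y(u)$, we then obtain (4) and the next position in constant time.

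A descent at index $d-1$ thus costs $O(\log k)$, including the initial searches for the position of $u$ and its clear segment. There are $O(\log^{d-2}k)$ such descents, and they dominate the cost. This proves Theorem 1 for grid worlds. ∎

## Appendix 3: Proof of Theorem 1 for Lattice Worlds

Choose a constant integer $\Lambda\ge1$ such that every linearly dependent subset of $A$ supports a nonzero integer relation $\sum_a\mu_aa=0$ with $\sum_a|\mu_a|\le\Lambda$. Ignoring walls, let $Q_0$ be the cells within $\Lambda+1$ steps of $P$, and let $Q$ be the cells within $|A|\Lambda$ steps of $Q_0$. Then $|Q|=O(k)$.

For a nonempty linearly independent $D\subseteq A$, each coset of $\mathbb ZD$, with the actions $\pm D$, is a grid of dimension $|D|$.

**Lemma 5.** Suppose $U(s)>0$ and some plain step from $s$ is tight. Then the conclusion of Lemma 3 holds inside the grid $s+\mathbb ZD$ for some linearly independent $D\subseteq A$, with boxes and distances taken in that grid.

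*Proof.* As before, there is a nonempty tight plain walk from $s$ to $Q_0$. Choose a shortest one, and among those, one whose vector of action counts is lexicographically least. Let it end at $q_0$. If it has one step, let $D$ consist of that action.

Otherwise its interior avoids $Q_0$, so all its cells are more than $\Lambda$ steps from $P$. The swapping argument of Lemma 3 now applies to any two consecutive steps. Hence every reordering of the walk is plain and tight.

Call an action *heavy* if it is used at least $\Lambda$ times. Suppose the heavy actions are dependent, and take a relation $\mu$ on them as above. Choose its sign so that either $\sum\mu_a>0$, or $\sum\mu_a=0$ and $\mu$ is lexicographically positive.

Reorder the walk to begin with $\mu_a$ copies of each action with $\mu_a>0$. Replace this prefix by $-\mu_a$ copies of each action with $\mu_a<0$. The new prefix has the same endpoint and stays within $\Lambda$ steps of $s$, so it is plain. If the new walk has a smaller length $\ell'$, then $U(s)\ge\gamma^{\ell'}U(q_0)>U(s)$. Otherwise it is tight and has a lexicographically smaller count vector. Both cases are impossible.

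So the set $D$ of heavy actions is independent, and there are fewer than $|A|\Lambda$ other steps. If $D$ is empty, the first step already ends in $Q$, and we use that action instead. Otherwise put the heavy steps first. They end at a cell $q\in Q$, and their reorderings cover the box between $s$ and $q$ in $s+\mathbb ZD$. ∎

For each such $D$ and each coset $C$ meeting $Q$, run Build on $Q\cap C$, always with the same $\lambda$. A one-dimensional coset is treated as a two-dimensional grid with one row. To name the coset of a cell, extend $D$ to a rational basis and remove the integer parts of the cell's $D$-coordinates.

Let $K$ contain all the resulting links, together with the special edges and loops as before. There are constantly many sets $D$, and for each one the cosets partition $Q$. So the size and time bounds of Appendix 2 still hold.

The proof that $U_K=U$ on $Q$ is unchanged, with Lemma 5 in place of Lemma 3. A query locates the coset of $s$ for each $D$ by binary search, and takes the maximum of zero and the candidates from all these cosets. ∎

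## Appendix 4: Proof of Theorem 2

Let $p=|R|-1$, and let $x_1,\dots,x_p\ge2$ be distinct integers. On the row $\{0,\dots,\sum_ix_i\}$, place reward $M$ at $0$ and reward $1$ at each $x_i$.

There are finitely many stationary policies, and each has a value affine in $M$. From $x_i$, exactly one trajectory has the largest coefficient of $M$: it goes straight to $0$ and then alternates between $0$ and $1$. So once the positions are fixed and $M$ is large enough,
$$V(x_i)=\frac{Mz_i}{1-\gamma^2}+\sum_{j:\,x_j\le x_i}\frac{z_i}{z_j},\qquad z_i=\gamma^{x_i}.$$
Each ordering $\sigma$ of the positions thus gives a vector $\Phi_\sigma$ of rational functions. These $p!$ vectors are distinct, since $z_i/z_j$ occurs in component $i$ exactly when $x_j\le x_i$.

A tree with a bounded number of tests has finitely many leaves. Each leaf outputs a vector of rational functions of $(x,z,M)$. Suppose no leaf outputs $\Phi_\sigma$ identically. For each leaf, take a component in which it differs from $\Phi_\sigma$ and clear denominators. The product of these differences is a nonzero polynomial $\Pi(x,z,M)$. By correctness, $\Pi$ vanishes on every input with ordering $\sigma$ and large enough $M$.

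For a nonzero bivariate polynomial $f$, the number $f(x,\gamma^x)$ is nonzero for all large $x$, because the terms with the lowest power of $\gamma^x$ dominate. We can therefore choose the positions one at a time, increasing in the order $\sigma$, so that $\Pi$ remains a nonzero polynomial in the remaining variables. A large $M$ then makes $\Pi$ nonzero, a contradiction.

Hence there are at least $p!$ leaves, and some path makes at least $\log_2(p!)$ tests. ∎

## Appendix 5: Proof of Theorem 3

### Part 1: Blocks and transfer functions

Pad the grid with obstacles if necessary, so that it has at least two rows and two columns. Number the rows and columns from zero, and cut along every interior row and column whose index is a multiple of $b$. The resulting closed rectangles are the *blocks*, and the $O(n/b)$ cells on the cuts are the *border cells*.

A block has $O(b^2)$ cells, and its $O(b)$ border cells lie on its perimeter. Each cell lies in at most four blocks. A cell off the border lies in one block, together with all its edges. Let $U_B$ be the value of block $B$ as a network on its own.

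**Definition 3.** For distinct border cells $a,c$ of $B$, the *transfer function* is
$$F_{ac}(x)=\sup\{g_\pi(x):\ \pi\text{ is a walk in }B\text{ from }a\text{ to }c,\ \ g_\pi(x)>U_B(a)\},$$
where $\sup\emptyset=-\infty$.

**Lemma 6.** If $F_{ac}(x)>-\infty$, then the supremum is attained, every walk attaining it is simple, and $F_{ac}(x)<x$.

*Proof.* Add to $B$ a loop of weight $x$ at $c$, and let $U'$ be the new value. Since $U'(c)\ge x$, we have $U'(a)\ge F_{ac}(x)>U_B(a)$. By Lemma 1(c), $U'$ strictly increases along every walk in $B$ from $a$ that is tight for $U'$. So these walks are simple.

A maximal such walk ends at a cell whose only tight step is the added loop. It therefore ends at $c$, and $U'(c)=x$. This walk shows that $F_{ac}(x)=U'(a)<x$. Any other walk attaining this value is tight, and hence simple. ∎

**Lemma 7.** The border cells satisfy the hypotheses of Lemma 2 when $\beta(a)=\max_{B\ni a}U_B(a)$ and $c$ offers $F_{ac}(U(c))$ to $a$ in every block containing both.

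*Proof.* Baselines are at most $U$ by Lemma 1(c), and offers are at most $U$ because they come from walks.

Suppose $U(a)>\beta(a)$. Take a tight step from $a$, lying in some block $B$, and follow tight steps until a border cell is reached. All these steps lie in $B$. By Lemma 1(c), the value strictly increases along them. So the walk does reach a border cell $c$, and $U(c)>U(a)$. It gives $F_{ac}(U(c))=U(a)$. ∎

### Part 2: The table of a block

List the border cells of a block in perimeter order.

**Lemma 8.** For a block with $\rho$ cells, we can compute in $O(\rho b^2\log^2b)$ time both $U_B$ and a table. Given $c$ and $x$, the table returns:

1. $F_{ac}(x)$ for a given $a$, in $O(\log b)$ time;
2. the first $a$ at or after a given position with $F_{ac}(x)>-\infty$, in $O(\log b)$ time;
3. a maximizer of $F_{ac}(x)$ over a given interval of cells $a$, in $O(\log^2b)$ time.

*Proof.* Lemma 2 computes $U_B$ in $O(\rho\log\rho)$ time.

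*Best walks.* All walks with $\ell$ steps have maps of slope $\gamma^\ell$. Let $\theta_\ell(u,v)$ be the largest intercept among such walks from $u$ to $v$, and call the walks attaining it *best*. With $t$ ranging over neighbors,
$$\theta_{\ell+1}(u,v)=\max_t\big[\theta_\ell(u,t)+\gamma^\ell(1-\gamma)w_{tv}\big]=\max_t\big[(1-\gamma)w_{ut}+\gamma\theta_\ell(t,v)\big].$$
So the best walks of all lengths up to $L$, from or to one cell, are found in $O(\rho L)$ time. Replacing part of a best walk by a best walk with the same ends and length gives another best walk.

Call $(u,v,\ell)$ *rigid* if it has a best walk and all its best walks are simple. If a walk with $\ell$ steps attains a finite $F_{ac}(x)$, then so does every best walk for $(a,c,\ell)$. By Lemma 6, that triple is rigid.

*Hubs.* For each $i\ge0$ with $2^i<\rho$, we construct a set $H_i$ of $O(2^{-i}\rho\log\rho)$ cells with this property: every rigid triple with $\ell\ge2^i$ has a best walk that meets $H_i$ within its first $2^i$ steps.

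Let $H_0$ contain all cells. Given $H_i$, store one best walk with $2^i$ steps from each $z\in H_i$ to each cell, where one exists. Let $H_{i+1}$ be a greedy hitting set of those stored walks that are simple. For $p$ simple paths of $L$ steps on $\rho$ vertices, the greedy method finds a hitting set of size $O((\rho/L)\log(p+1))$ in $O(pL+\rho)$ time [17, Lemma 8].

To check the property, take a rigid triple with $\ell\ge2^{i+1}$, and a best walk that meets $H_i$ within $2^i$ steps. Replace the next $2^i$ steps by the stored walk. The result is best, hence simple. So the stored walk is simple and meets $H_{i+1}$, within the first $2^{i+1}$ steps of the whole walk.

Each level costs $O(|H_i|\,2^i\rho+\rho)=O(\rho^2\log\rho)$.

*Composition.* For each level $i$, each $z\in H_i$ and all border cells $a\ne c$, form
$$\phi_{az}(x)=\max_{0\le\ell\le2^{i+1}}\big(\theta_\ell(a,z)+\gamma^\ell x\big),$$
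and likewise $\phi_{zc}$, omitting lengths for which no walk exists. When nonempty, these functions are increasing, convex and piecewise affine, with $O(2^i)$ pieces. Their slopes are already sorted, so they and the composition $\phi_{az}\circ\phi_{zc}$ are computed in $O(2^i)$ time. Each piece of the composition is the map of a walk from $a$ to $c$.

For each pair $(a,c)$ and each length below $\rho$, keep the map with the largest intercept found. Over all pairs this costs $O(b^2\sum_i2^i|H_i|)=O(b^2\rho\log^2\rho)$.

Suppose a finite $F_{ac}(x)$ is attained with $\ell$ steps, where $2^i\le\ell<2^{i+1}$. Some best walk passes through a cell $z\in H_i$, so $\phi_{az}(\phi_{zc}(x))\ge F_{ac}(x)$. The piece active at $x$ therefore attains $F_{ac}(x)$. Its walk is simple, so its length is below $\rho$.

It follows that $F_{ac}$ is the upper envelope of the at most $\rho$ maps kept, each restricted to where it exceeds $U_B(a)$. Each restriction is an open ray extending to the right.

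*Range queries.* For each $c$, build a balanced tree over the cells $a$. At each node, store the upper envelope of all rays below it, marking each piece with its cell.

Break ties between rays by a fixed order. Between two rays the lead changes at most twice: once where the later ray starts, and once where they cross. The pieces of an envelope of $p$ rays thus form a Davenport–Schinzel sequence of order two, which has length at most $2p-1$ [19]. Merging envelopes builds all the trees in $O(b^2\rho\log b)$ time.

Operation 1 is a binary search at a leaf. Operation 3 is a binary search at each of $O(\log b)$ nodes. A subtree contains a finite value exactly when $x$ exceeds the left end of its envelope, so Operation 2 is a single tree search. ∎

### Part 3: Ordering the offers

Halve the list of border cells of a block recursively. Each split gives two *panels*: one half supplies the *rows* and the other the *columns*, and vice versa. Every ordered pair of distinct border cells occurs as a row and a column of one panel. Each cell belongs to $O(\log b)$ panels.

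In a panel, number the rows clockwise and the columns counterclockwise. The *owner* of a row is the settled column making it the largest finite offer, with ties going to the column settled first. A row with no finite offer has no owner.

**Lemma 9.** If rows $a<a'$ have owners $c$ and $c'$ respectively, then $c\le c'$.

*Proof.* Suppose $c>c'$. Then $a,a',c,c'$ occur in this order around the perimeter. By planarity, walks attaining the offers from $c$ to $a$ and from $c'$ to $a'$ share a cell $z$. Let $v$ be the map of the first walk's suffix from $z$, evaluated at $U(c)$. Define $v'$ in the same way from the second walk and $U(c')$.

If $v'>v$, switching suffixes at $z$ gives $a$ a strictly larger offer from $c'$. If $v>v'$, it gives $a'$ a strictly larger offer from $c$. In each case the new value exceeds the old one, so it passes the threshold in Definition 3. Both cases contradict ownership.

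Hence $v=v'$, and switching shows that both columns make the largest offer to both rows. The tie rule then cannot choose $c$ for one row and $c'$ for the other. ∎

### Part 4: Settling the border

**Lemma 10.** Given the tables, all border values are computed in $O((n/b)\log^3n)$ time.

*Proof.* Each panel keeps disjoint intervals of rows in a search tree, initially empty. Each interval is tagged with a settled column and is either *pending* or *done*. We maintain two invariants:

- every row with an owner lies in an interval tagged with that owner;
- a done interval is a single settled row that has an owner.

A global maximum heap initially holds the finite baselines. It also holds, for each pending interval, the largest finite offer from its tag to one of its rows, if there is one. Operation 3 finds this offer.

Repeat the following until the heap is empty. Extract a largest entry, with key $\kappa$ and cell $a$. If it came from an interval, split that interval into the done row $a$ and at most two pending intervals. If $a$ is unsettled, settle it with value $\kappa$, and *activate* it in every panel in which it is a column.

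By the invariants, $\kappa$ is at least the label of every unsettled cell. It is also a baseline of $a$ or an offer to $a$. So cells are settled by the rule of Lemma 2, and they receive their true values by Lemma 7. Cells never settled are obstacles. Lemma 2 also gives
$$\kappa\ge U(c)\quad\text{for every }c\text{ unsettled at the time of extraction}. \tag{5}$$

*Finding the rows of a new column.* To activate $c$, call a row *live* if its offer from $c$ is finite. The new owner of a live row is found by comparing this offer with the offer from the row's current tag, if it has one.

Let $\omega(i)$ be the new owner of the first live row at or after position $i$, or $+\infty$ if there is none. Operations 1 and 2 evaluate $\omega(i)$ in $O(\log b)$ time. By Lemma 9, $\omega$ is nondecreasing, so binary search finds the positions where $\omega=c$. The live rows among these are exactly the rows owned by $c$. If there are any, we obtain the first and last, $a_1$ and $a_2$, in $O(\log^2b)$ time. If there are none, nothing changes.

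*Updating the intervals.* By Lemma 9, each row in $[a_1,a_2]$ is owned by $c$ or has no owner. None of these rows is done. Indeed, a done row $a$ was extracted with an offer $\kappa$ while $c$ was unsettled, so Lemma 6 and (5) give
$$F_{ac}(U(c))<U(c)\le\kappa.$$
Such a row has an owner other than $c$.

We may therefore make $[a_1,a_2]$ a single pending interval tagged $c$. We delete the intervals it covers, keep the at most two remaining parts of those it overlaps, and update their heap entries. Both invariants are preserved.

*Cost.* In a panel, each row becomes done at most once, and each column is activated at most once. Each such event creates $O(1)$ intervals, and deletions are charged to creations. There are $O((n/b)\log b)$ events in all, each costing $O(\log^2n)$. ∎

### Part 5: Updates and queries

The block sizes sum to $O(n)$, so Lemmas 8 and 10 give the preprocessing bound.

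A change affects at most four edges, and hence $O(1)$ blocks. A table depends only on the edges of its own block. For a batch of $j$ changes, we rebuild $O(j)$ tables in $O(jb^4\log^2b)$ time and then apply Lemma 10 afresh. No cost is amortized across batches.

For a query in a block $B$, add a loop of weight $U(c)$ at each border cell $c$ of $B$ that is not an obstacle. The restriction of $U$ to $B$ solves (2) in this network. At a border cell, the loop attains $U(c)$ and no edge exceeds it. At every other cell, the equation is unchanged. By uniqueness, solving this network with Lemma 2 recovers $U$ on $B$, in $O(b^2\log b)$ time.

A state and its neighbors lie in $O(1)$ blocks. Equation (3) gives their values, and (1) gives an optimal action. This proves Theorem 3. ∎
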